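\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\loc}{loc}
\DeclareMathOperator{\dist}{dist}

\title{The Cost of Agreement in Decentralized Optimization With
Polyak--{\L}ojasiewicz Condition Over Time-Varying Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A function with the Polyak--{\L}ojasiewicz condition (PL-condition) can have
many minimizers, so the agents of a network have to choose the same one. We
determine how many communication rounds this choice costs. The agents may send
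arbitrary messages, including their whole objective functions, and they have
unlimited computing power and a common random seed. For $n$ agents whose
time-varying network contracts by $1-\lambda$ every $\tau$ rounds, the optimal
dimension-free number of rounds is
$\Theta\big(\frac{\tau}{\lambda}\min\{\kappa\log\frac{\Delta}{\eps},\log n\}\big)$,
where $\kappa$ is the condition number, $\Delta$ is the initial gap, $\eps$ is
the accuracy and $n\ge\lambda^{-2}$. Thus no protocol improves on the better of
gradient tracking and flooding, whereas for convex local functions the
dependence on $\kappa$ is at most logarithmic. The lower bound holds even if
every agent can minimize the global objective to accuracy $\eps$ alone. We also
show that two runs of a method with the same seed can be guaranteed to agree
only if the gradient bias is as small as $(\eps/\Delta)^{\Theta(\kappa)}$.
\end{abstract}

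\section{Introduction}

We consider the problem
\begin{equation}\label{problem}
\min_{x\in\R^d}\Big\{f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\},
\end{equation}
in which the $L$-smooth function $f_i$ is known only to agent $i$ of a
time-varying undirected network, and $f$ satisfies the PL-condition
\cite{polyak} with constant $\mu$. Put $\kappa=L/\mu$. Agent $i$ returns a
vector $x_i$. Let $\mathbf X\in\R^{n\times d}$ have rows $x_i$, let
$\overline x$ be their average, and let $\overline{\mathbf X}$ have all rows
equal to $\overline x$. The output has to be accurate, and the agents have to
agree:
\begin{equation}\label{goal}
f(\overline x)-f^*\le\eps,\qquad
\frac Ln\big\|\mathbf X-\overline{\mathbf X}\big\|^2\le\eps .
\end{equation}

Kuruzov, Alkousa, Stonyakin and Gasnikov \cite{kasg} studied guarantees of this
form for gradient descent with a consensus subroutine and inexact gradients. Up
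to a logarithmic factor, their estimate is
$\frac{\tau}{\lambda}\kappa\log\frac{\Delta}{\eps}$ communication rounds. Here
$\Delta$ is the initial gap and $\tau/\lambda$ is the time in which the network
contracts disagreement by a constant factor. The factor $\kappa$ enters as the
number of gradient steps.

For a strongly convex $f$, agents that are individually accurate are all near
the unique minimizer. Under the PL-condition the minimizers may form a large
non-convex set, and agreement becomes a separate task. This suggests the
following question.
\begin{quote}
\emph{How many rounds are needed just to agree on a minimizer, when finding one
costs nothing?}
\end{quote}
To isolate this cost, we allow arbitrary messages, unlimited local computation
and a common random seed. We also make the $f_i$ so similar that each agent can
minimize $f$ without communication. We prove that in large networks and high
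dimension all this saves nothing: agreement alone costs
$\frac{\tau}{\lambda}\kappa\log\frac{\Delta}{\eps}$ rounds.

\subsection{Related works}

Lower bounds on communication for strongly convex problems were obtained in
\cite{arjevani,scaman} and, for time-varying networks, in
\cite{kovalev,yarmoshik}. Under the PL-condition, Yue, Fang and Lin \cite{yue}
proved that $\Omega(\kappa\log\frac1\eps)$ gradients are necessary. Bai, Liu and
Luo \cite{bai} deduced the corresponding communication bound for static
networks, which is the closest result to ours. These communication bounds rely
on zero-chains, and they restrict the agents to linear combinations of locally
computed vectors. They do not apply to the LOCAL model of distributed computing
\cite{linial}, where an agent may send its whole function. This distinction is
discussed in \cite{yarmoshik}. To our knowledge, no lower bound growing
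polynomially with the condition number was known in that model.

Agreement is related to reproducibility. Ahn et al.\ \cite{ahn} showed that in
smooth convex optimization a polynomially small gradient bias is enough for two
runs to agree. In statistics, a common seed gives agreement through randomized
rounding \cite{ilps}, and the limits of this device are governed by the geometry
of tilings \cite{korw,hopkins}. Our Lemma~\ref{lem:round} is an estimate of this
kind, proved by Nash's Fourier argument \cite{nash}.

For $C^2$ functions with the PL-condition, the minimizers form a manifold
\cite{rebjock}. In our example this manifold is a helix that winds at many
scales, as in \cite{vns,assouad}. The smoothing is modelled on that of Lasry and
Lions \cite{lasry}, and the periods form a lattice of Barnes--Wall type
\cite{bw}. Our network combines an expander with the moving bottleneck of
\cite{kovalev}. Such a combination appears in \cite{yarmoshik} for one source of
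information, while we need to delay all sources at once.

\subsection{Our contributions}
\begin{itemize}
\item We prove that every protocol needs
$\Omega\big(\frac{\tau}{\lambda}\min\{\kappa\log\frac{\Delta}{\eps},\log(\lambda n)\}\big)$
rounds to achieve \eqref{goal} (Theorem~\ref{thm:lower}). In the hard instances
each $f_i$ satisfies the PL-condition, and each of its minimizers is an
$\eps$-minimizer of $f$.
\item We check that two standard methods, gradient tracking and flooding,
together match this bound for $n\ge\lambda^{-2}$ (Theorem~\ref{thm:upper}). For
convex $f_i$, $O(\frac{\tau}{\lambda}\log\frac{\kappa\Delta}{\eps})$ rounds
suffice, so the gap in $\kappa$ between the two classes is exponential.
\item We show that the largest gradient bias under which two runs with a common
seed can be made to agree is $\sqrt{L\Delta}\,(\eps/\Delta)^{\Theta(\kappa)}$
(Theorem~\ref{thm:bias}).
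\end{itemize}

\section{Fundamentals and assumptions}

We write $\|\cdot\|$ for the Euclidean and Frobenius norms. The letters $c$ and
$C$ denote positive absolute constants, which may change from line to line.

\begin{assumption}[Smoothness and PL-condition]\label{as:f}
Each $\nabla f_i$ is $L$-Lipschitz, and
$\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$ for all $x$, where $0<\mu\le L$. Moreover,
$f(0)-f^*\le\Delta$ and
$\frac1n\sum_i\|\nabla f_i(0)-\nabla f(0)\|^2\le L\Delta$.
\end{assumption}

If $g\ge0$ is $L$-smooth, then $\|\nabla g\|^2\le2Lg$. Hence $\sqrt g$ is
$\sqrt{L/2}$-Lipschitz, and
\begin{equation}\label{sqrt}
g(x)\le2g(x')+L\|x-x'\|^2 .
\end{equation}

\subsection{Consensus procedure}

The network model is that of \cite{kasg}.

\begin{assumption}\label{as:w}
In round $k$ there is an undirected graph $\mathcal G^k$ and a nonnegative doubly
stochastic matrix $\mathbf W^k$, whose off-diagonal entries vanish outside the
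edges of $\mathcal G^k$. For some integer $\tau\ge1$ and some $\lambda\in(0,1)$,
$$
\big\|\mathbf W^{k+\tau-1}\cdots\mathbf W^k\mathbf X-\overline{\mathbf X}\big\|
\le(1-\lambda)\big\|\mathbf X-\overline{\mathbf X}\big\|
\quad\text{for all }k\text{ and }\mathbf X .
$$
\end{assumption}

The procedure $\mathrm{Consensus}(\mathbf Z,T)$ multiplies $\mathbf Z$ by the
matrices of the next $T$ rounds.

\subsection{General protocols}

\begin{definition}
The \emph{view} of agent $i$ after $R$ rounds consists of $i$ and all agents
from which a message can reach $i$ in these rounds, crossing at most one edge of
$\mathcal G^k$ in round $k$. In an \emph{$R$-round protocol}, $x_i$ is an
arbitrary measurable function of a common random seed and of the functions $f_j$
held in the view of $i$. The protocol \emph{solves} an instance if \eqref{goal}
holds with probability at least $1/2$.
\end{definition}

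A protocol may depend on all the parameters, on the indices of the agents and on
the entire graph sequence. Private coins can be treated as a part of the seed.

\section{Algorithms for the PL-minimization problem}

Algorithm~\ref{alg} is the gradient tracking method of \cite{nedic} with a
consensus subroutine. See \cite{bai} for its static version under the
PL-condition. We include the short analysis because we need a bound without
extra logarithms. The matrix $\nabla F(\mathbf X)$ has rows $\nabla f_i(x_i)$.

\begin{algorithm}[ht]
\caption{Gradient tracking with consensus subroutine.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\mathbf X^0=0$, $\mathbf S^0=\nabla F(\mathbf X^0)$,
$T=\tau\lceil3/\lambda\rceil$, $N=\lceil3\kappa\log(2\Delta/\eps)\rceil$.
\FOR{$k=0,\dots,N-1$}
\STATE $\mathbf X^{k+1}=\mathrm{Consensus}(\mathbf X^k-\frac1L\mathbf S^k,T)$,
\STATE $\mathbf S^{k+1}=\mathrm{Consensus}(\mathbf S^k+\nabla F(\mathbf X^{k+1})-\nabla F(\mathbf X^k),T)$.
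\ENDFOR
\RETURN $\mathbf X^N$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let Assumptions \ref{as:f} and \ref{as:w} hold and $\eps\le\Delta/2$.
Algorithm~\ref{alg} achieves \eqref{goal} in
$O(\frac{\tau}{\lambda}\kappa\log\frac{\Delta}{\eps})$ rounds. Forwarding all
the functions (flooding) achieves it in
$\tau\lceil\lambda^{-1}\log(2n)\rceil$ rounds.
\end{theorem}

\begin{proof}
Rescale $f$ so that $L=1$. Put
$a_k=\|\mathbf X^k-\overline{\mathbf X}^k\|/\sqrt n$,
$b_k=\|\mathbf S^k-\overline{\mathbf S}^k\|/\sqrt n$, $e_k=a_k+b_k$ and
$g_k=\|\nabla f(\overline x^k)\|$. The average row of $\mathbf S^k$ equals
$\frac1n\sum_i\nabla f_i(x_i^k)$, which is within $a_k$ of
$\nabla f(\overline x^k)$. Each consensus call contracts by $e^{-3}<1/20$.
Therefore
$$
f(\overline x^{k+1})\le f(\overline x^k)-\frac{g_k^2}2+\frac{a_k^2}2,\quad
a_{k+1}\le\frac{e_k}{20},\quad
b_{k+1}\le\frac{b_k+a_{k+1}+2a_k+g_k}{20}.
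$$
So $e_{k+1}\le e_k/5+g_k/20$, and $e_{k+1}^2\le0.08e_k^2+0.005g_k^2$. By the
PL-condition, $f(\overline x^k)-f^*+e_k^2$ is multiplied by at most
$1-\frac1{3\kappa}$ at each step. Initially it is at most $2\Delta$, which gives
the first claim.

After $\tau\lceil\lambda^{-1}\log(2n)\rceil$ rounds, each entry of the product of
the mixing matrices is within $\frac1{2n}$ of $\frac1n$, and so it is positive.
Every view is then the whole network, and all agents can run the same gradient
descent on $f$.
\end{proof}

\begin{remark}\label{rem:convex}
If the $f_i$ are also convex, general protocols are much faster. Apply $R$
rounds of consensus to the functions themselves. Then let agent $i$ make
$N=\lceil\kappa\log(4\Delta/\eps)\rceil$ gradient steps of size $1/L$ from $0$ on
the resulting convex function $\hat f_i$. Let $x^k$ be the corresponding
iterates for $f$. The steps are nonexpansive, so
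$$
\|x_i^N-x^N\|\le\frac1L\sum_{k<N}\|\nabla\hat f_i(x^k)-\nabla f(x^k)\|.
$$
Since $\|x^k\|\le k\sqrt{2\Delta/L}$, the root mean square of the right-hand side
over $i$ is at most $2N^2(1-\lambda)^{\lfloor R/\tau\rfloor}\sqrt{\Delta/L}$. By
\eqref{sqrt}, $R=O(\frac{\tau}{\lambda}\log\frac{\kappa\Delta}{\eps})$ rounds
give \eqref{goal}.
\end{remark}

\section{Lower bound for general protocols}

Each agent will hold a slightly shifted copy of one periodic function $h$. The
minimizers of $h$ wind so fast that agreeing on one of them determines its
parameter to precision $(\eps/\Delta)^{c\kappa}$. A protocol therefore rounds two
independent noisy estimates of the common shift to almost the same value. This
is impossible if the lattice of periods is dense enough.

We begin with the lattice. Let $D=4^b$ with $b\ge2$, and index the coordinates of
$\R^D$ by $w\in\mathbb F_2^{2b}$. Let $\Xi$ consist of the vectors
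$((-1)^{Q(w)})_w$, where $Q$ is a polynomial of degree at most $2$. We use two
classical facts about the second-order Reed--Muller code
\cite[Chapters 13 and 15]{ms}: its dual code has minimum distance $8$, and
$\sum_w(-1)^{Q(w)}$ is always divisible by $\sqrt D$. By the first fact, the
entries of a uniformly random $\xi\in\Xi$ are $4$-wise independent signs. Hence
\begin{equation}\label{moments}
\mathbb E\langle\xi,s\rangle^2=\|s\|^2,\qquad
\mathbb E\langle\xi,s\rangle^4\le3\|s\|^4 .
\end{equation}
Define
$\Lambda=\{\ell\in\R^D:\langle\xi,\ell\rangle\in2\pi\Z\text{ for all }\xi\in\Xi\}$.
This is $2\pi$ times the dual of the lattice $\Lambda_0$ generated by $\Xi$. The
set $\Xi$ contains the rows of a Hadamard matrix, so $D\Z^D\subset\Lambda_0$. By
the second fact, a Gram matrix of $\Lambda_0$ is $\sqrt D$ times a nonsingular
integer matrix, so $\det\Lambda_0\ge D^{D/4}$. Consequently,
\begin{equation}\label{lattice}
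\Lambda\subset\tfrac{2\pi}D\Z^D,\qquad\det\Lambda\le(2\pi D^{-1/4})^D .
\end{equation}

The next lemma is the main construction (see Appendix~\ref{app:h} for the
proof). We identify $\R^D$ with the span of the first $D$ coordinates of $\R^d$.

\begin{lemma}\label{lem:h}
There are absolute constants $c_1\le1\le C_1$ with the following property. For
any $D$ as above and integers $J\ge m\ge2$, put
$$
\omega=(1-1/m)^{2J},\qquad\sigma=c_1\omega^2/m^2 .
$$
Then there are $d\ge D$, a function $h:\R^d\to\R$ and a Borel map
$\loc:\R^d\to\R^D$ such that:
\begin{itemize}
\item[(a)] $h$ is $C_1$-smooth, $\min h=0$, and $h\le C_1$ on $\R^D$;
\item[(b)] $h(x+\ell)=h(x)$ and $\loc(x+\ell)=\loc(x)+\ell$ for $\ell\in\Lambda$;
\item[(c)] for any $n\ge1$ and any $\theta_1,\dots,\theta_n\in\R^D$ lying in a
ball of radius $\sigma$, the function $\frac1n\sum_ih(\cdot-\theta_i)$ satisfies
the PL-condition with constant $c_1/m$;
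\item[(d)] if $h(x)\le c_1\omega$ and $\|x-x'\|^2\le c_1\omega$, then
$\|\loc(x)-\loc(x')\|\le2^{-J/2}$.
\end{itemize}
\end{lemma}

The second lemma excludes stable rounding (see Appendix~\ref{app:round}).

\begin{lemma}\label{lem:round}
Let $Y$ be uniform on a fundamental domain of $\Lambda$, and let
$Y'=Y+\delta_0g$, where $g\sim\mathcal N(0,I_D/D)$ is independent of $Y$ and
$\delta_0\ge20D^{-1/4}$. If the Borel maps $s,s':\R^D\to\R^D$ commute with
translations by $\Lambda$, then
$$
\mathbb P\big(\|s(Y)-s'(Y')\|\le D^{-2}\big)\le1/7 .
$$
\end{lemma}

The third lemma gives a network in which all views grow slowly (see
Appendix~\ref{app:net}).

\begin{lemma}\label{lem:net}
Let $\tau\ge1$, $\lambda\le1/200$ and $n\ge1/\lambda$. There is a network
satisfying Assumption~\ref{as:w}, and a partition of its agents into clusters,
such that the following holds for every $R$, with $M=15^{2+800\lambda R/\tau}$.
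After $R$ rounds each view meets at most $M$ clusters, and the fraction of
ordered pairs of agents whose views meet a common cluster is at most
$M^2/(100\lambda n)$.
\end{lemma}

Combining the three lemmas, we obtain the main result.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ such that the following holds. Let
$\kappa\ge C$, $\eps\le c\Delta$, $\tau\ge1$, $\lambda\le1/200$ and
$n\ge C/\lambda$. There are a dimension $d$, a network satisfying
Assumption~\ref{as:w} and a family of instances satisfying
Assumption~\ref{as:f}, such that any $R$-round protocol that solves all these
instances has
$$
R\ge c\,\frac{\tau}{\lambda}\min\Big\{\kappa\log\frac{\Delta}{\eps},\ \log(\lambda n)\Big\}.
$$
In these instances each $f_i$ satisfies the PL-condition with constant $\mu$, and
every minimizer $x$ of any $f_i$ has $f(x)-f^*\le\eps$.
\end{theorem}

\begin{proof}
\emph{Parameters.} By rescaling $x$ and $f$, assume $L=\Delta=C_1$. Put
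$m=\lfloor c_1\kappa/C_1\rfloor$, so that $c_1/m\ge\mu$. Let $J$ be the largest
integer with $\omega\ge C_2\eps$, where $C_2$ is a large absolute constant. Since
$(1-1/m)^2\ge\max\{e^{-4/m},1/4\}$, for small $\eps/\Delta$ we have
$$
J\ge\frac m8\log\frac{\Delta}{\eps}\ge m,\qquad
\omega\le4C_2\eps,\qquad 2C_1\sigma^2\le\eps .
$$
Let $D$ be the largest power of $4$ not exceeding $2^{J/4}$. Then
$2^{-J/2}\le D^{-2}$, and for large $m$
\begin{equation}\label{budget}
\log(\sigma^2\sqrt D)\ge\frac{J\log2}8-\frac{16J}m-4\log m-C\ge\frac J{20}.
\end{equation}

\emph{Instances.} Use the network of Lemma~\ref{lem:net}. Draw $\theta$ uniformly
from a fundamental domain of $\Lambda$. Independently for each cluster $a$, draw
$g_a\sim\mathcal N(0,I_D/D)$ conditioned on $\|g_a\|\le2$, and put
$\theta_a=\theta+\frac\sigma2g_a$. An agent $i$ of cluster $a(i)$ receives
$f_i=h(\cdot-\theta_{a(i)})$.

By Lemma~\ref{lem:h}(a),(c) and $\|\nabla f_i-\nabla f\|\le2C_1\sigma$,
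Assumption~\ref{as:f} holds and each $f_i$ satisfies the PL-condition. At a
minimizer of $f_i$, every $f_j$ is at most $2C_1\sigma^2\le\eps$. This proves the
last claim of the theorem, and shows that $0\le f^*\le\eps$.

\emph{Two distant agents.} Suppose that a protocol solves these instances and
\begin{equation}\label{few}
M\le\min\big\{\sigma^2\sqrt D/800,\ \sqrt{\lambda n}\big\}.
\end{equation}
When \eqref{goal} holds, at least $9/10$ of the agents satisfy
$\|x_i-\overline x\|^2\le10\eps$. So for a uniformly random ordered pair $(i,j)$,
with probability at least $0.4$, \eqref{goal} holds and both agents satisfy this
inequality. At most $1/100$ of the pairs have views that meet a common cluster.
Hence we can fix a pair whose views meet disjoint sets of clusters $A$ and $A'$,
and for which this probability is at least $0.39$.

On this event $f(\overline x)\le2\eps$, so some $f_k(\overline x)\le2\eps$. By
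\eqref{sqrt},
$$
h(x_i-\theta_{a(i)})\le C\eps,\qquad
\|(x_i-\theta_{a(i)})-(x_j-\theta_{a(j)})\|^2\le C\eps ,
$$
where $C$ does not depend on $C_2$. Take $C_2\ge C/c_1$ and put
$s_i=-\loc(x_i-\theta_{a(i)})$, and similarly $s_j$. Lemma~\ref{lem:h}(d) gives
$\mathbb P(\|s_i-s_j\|\le D^{-2})\ge0.39$. This last event depends only on the
seed and on $\theta_a$ for $a\in A\cup A'$. By Chebyshev's inequality, an
unconditioned $g_a$ has norm above $2$ with probability at most $1/D$. We may
therefore remove the conditioning, at a loss of at most $2M/D<0.01$.

\emph{Rounding.} Let $Y$ and $Y'$ be the averages of $\theta_a$ over $A$ and
$A'$. The Gaussian residuals $\theta_a-Y$ ($a\in A$) and $\theta_a-Y'$
($a\in A'$) are independent of $(Y,Y')$. Condition on them and on the seed, so
that $s_i=s(Y)$ and $s_j=s'(Y')$.

Adding $\ell\in\Lambda$ to $Y$ changes none of the functions seen by agent $i$,
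so it does not change $x_i$. By Lemma~\ref{lem:h}(b), $s(Y+\ell)=s(Y)+\ell$, and
the same holds for $s'$. Modulo $\Lambda$, the point $Y$ is uniform and
independent of $Y'-Y$. The latter is distributed as $\delta_0g$, where by
\eqref{few}
$$
\delta_0^2=\frac{\sigma^2}4\Big(\frac1{|A|}+\frac1{|A'|}\Big)
\ge\frac{\sigma^2}{2M}\ge\frac{400}{\sqrt D}.
$$
Lemma~\ref{lem:round} bounds the probability by $1/7<0.38$, a contradiction.

Thus \eqref{few} fails. By \eqref{budget},
$C(1+\lambda R/\tau)\ge\min\{J/20-\log800,\frac12\log(\lambda n)\}$. The claim
follows because $J$ and $\lambda n$ are large.
\end{proof}

\begin{remark}
For $n\ge\lambda^{-2}$ we have $\log(\lambda n)\ge\frac12\log n$. In the range of
Theorem~\ref{thm:lower}, the optimal number of rounds is then
$\Theta\big(\frac{\tau}{\lambda}\min\{\kappa\log\frac{\Delta}{\eps},\log n\}\big)$.
The first term is the smaller one only if $n$ is exponential in $\kappa$. It is
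the best guarantee that does not depend on $n$, and Algorithm~\ref{alg} attains
it with messages of one vector. For smaller networks, flooding is optimal up to
a constant factor.
\end{remark}

\begin{remark}
The choice $\phi_i(x,y)=f_i(x)-\frac L2\|y\|^2$, or its mirror image, transfers
the lower bound to saddle-point problems with the two-sided PL-condition. Here
accuracy is measured by the duality gap, and $\kappa$ is replaced by
$\max\{L/\mu_x,L/\mu_y\}$. These instances need not have a solution common to
all agents, which the saddle-point theorems of \cite{kasg} assume. We do not
know whether the transferred bound is tight.
\end{remark}

\section{Agreement with an inexact gradient oracle}

As in \cite{kasg}, a $(\delta,0)$-biased oracle for $f$ is a map
$\widetilde\nabla f$ with $\|\widetilde\nabla f(x)-\nabla f(x)\|\le\delta$ for all
$x$. Consider a randomized method that makes any number of oracle calls. Run it
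twice with the same seed and two such oracles, and let $x,x'$ be the outputs. We
say that the method \emph{tolerates bias $\delta$} if
$$
f(x)-f^*\le\eps\quad\text{and}\quad L\|x-x'\|^2\le\eps
$$
hold with probability at least $1/2$, in every dimension, for every $f$
satisfying Assumption~\ref{as:f} with $n=1$ and every pair of oracles.

\begin{theorem}\label{thm:bias}
Let $\kappa\ge C$ and $\eps\le c\Delta$. Gradient descent tolerates bias
$\sqrt{L\Delta}\,(\eps/\Delta)^{C\kappa}$. No method tolerates bias
$\sqrt{L\Delta}\,(\eps/\Delta)^{c\kappa}$.
\end{theorem}

\begin{proof}
A gradient step of size $1/L$ is a $2$-Lipschitz map. After
$N=\lceil\kappa\log(4\Delta/\eps)\rceil$ steps, both runs are within
$2^N\delta/L$ of the exact iterate. By \eqref{sqrt}, it suffices that this is at
most $\frac12\sqrt{\eps/L}$, which gives the first claim.

For the second claim, take the parameters from the proof of
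Theorem~\ref{thm:lower}. Suppose that a method tolerates
$\delta\ge40C_1D^{-1/4}$. Take $Y,Y'$ from Lemma~\ref{lem:round} with
$\delta_0=20D^{-1/4}$. With probability at least $1-1/D$ we have $\|g\|\le2$. In
that case $\nabla h(\cdot-Y)$ and $\nabla h(\cdot-Y')$ are both admissible
oracles for $h(\cdot-Y)$, and $\|Y-Y'\|\le\sigma$ by \eqref{budget}.

By Lemma~\ref{lem:h}(d), the points $-\loc(x-Y)$ and $-\loc(x'-Y')$ are within
$D^{-2}$ of each other with probability at least $1/2-1/D$. For a fixed seed,
they are functions of $Y$ and of $Y'$ that commute with translations by
$\Lambda$. This contradicts Lemma~\ref{lem:round}. Hence $\delta\le C2^{-J/16}$.
\end{proof}

\section{Conclusion}

We found the number of rounds needed to agree on a minimizer of a function with
the PL-condition over a time-varying network, with no restrictions on messages,
computation or randomness. The factor $\kappa\log\frac{\Delta}{\eps}$ in the
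estimates for gradient-type methods is necessary even when each agent can do the
minimization alone. The dimension of our instances is doubly exponential in
$\kappa$, and we have not tried to reduce it. The complexity in a given
dimension, the case of a minimizer common to all agents, and the exact rate for
saddle-point problems remain open.

\begin{thebibliography}{99}
\bibitem{ahn} K.~Ahn, P.~Jain, Z.~Ji, S.~Kale, P.~Netrapalli, G.I.~Shamir.
Reproducibility in optimization: theoretical framework and limits. NeurIPS, 2022.
\bibitem{arjevani} Y.~Arjevani, O.~Shamir. Communication complexity of
distributed convex learning and optimization. NeurIPS, 2015.
\bibitem{assouad} P.~Assouad. Plongements lipschitziens dans $\R^n$.
Bull. Soc. Math. France 111, 1983.
\bibitem{bai} Y.~Bai, Y.~Liu, L.~Luo. On the complexity of finite-sum smooth
optimization under the Polyak--{\L}ojasiewicz condition. arXiv:2402.02569.
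\bibitem{bw} E.S.~Barnes, G.E.~Wall. Some extreme forms defined in terms of
Abelian groups. J. Austral. Math. Soc. 1, 1959.
\bibitem{dd} D.~Davis, D.~Drusvyatskiy. Stochastic model-based minimization of
weakly convex functions. SIAM J. Optim. 29, 2019.
\bibitem{hlw} S.~Hoory, N.~Linial, A.~Wigderson. Expander graphs and their
applications. Bull. Amer. Math. Soc. 43, 2006.
\bibitem{hopkins} M.~Hopkins, R.~Impagliazzo, D.~Kane, S.~Liu, C.~Ye.
Replicability in high dimensional statistics. FOCS, 2024.
\bibitem{ilps} R.~Impagliazzo, R.~Lei, T.~Pitassi, J.~Sorrell. Reproducibility
in learning. STOC, 2022.
\bibitem{korw} G.~Kindler, R.~O'Donnell, A.~Rao, A.~Wigderson. Spherical cubes
and rounding in high dimensions. FOCS, 2008.
\bibitem{kovalev} D.~Kovalev, E.~Gasanov, A.~Gasnikov, P.~Richt\'arik. Lower
bounds and optimal algorithms for smooth and strongly convex decentralized
optimization over time-varying networks. NeurIPS, 2021.
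\bibitem{kasg} I.~Kuruzov, M.~Alkousa, F.~Stonyakin, A.~Gasnikov. Gradient-type
methods for decentralized optimization problems with Polyak--{\L}ojasiewicz
condition over time-varying networks. arXiv:2210.03810.
\bibitem{lasry} J.-M.~Lasry, P.-L.~Lions. A remark on regularization in Hilbert
spaces. Israel J. Math. 55, 1986.
\bibitem{linial} N.~Linial. Locality in distributed graph algorithms.
SIAM J. Comput. 21, 1992.
\bibitem{ms} F.J.~MacWilliams, N.J.A.~Sloane. The Theory of Error-Correcting
Codes. North-Holland, 1977.
\bibitem{nash} J.~Nash. Continuity of solutions of parabolic and elliptic
equations. Amer. J. Math. 80, 1958.
\bibitem{nedic} A.~Nedi\'c, A.~Olshevsky, W.~Shi. Achieving geometric
convergence for distributed optimization over time-varying graphs.
SIAM J. Optim. 27, 2017.
\bibitem{vns} J.~von Neumann, I.J.~Schoenberg. Fourier integrals and metric
geometry. Trans. Amer. Math. Soc. 50, 1941.
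\bibitem{polyak} B.T.~Polyak. Gradient methods for minimizing functionals.
Zh. Vychisl. Mat. Mat. Fiz. 3, 1963.
\bibitem{rebjock} Q.~Rebjock, N.~Boumal. Fast convergence to non-isolated
minima: four equivalent conditions for $C^2$ functions. arXiv:2303.00096.
\bibitem{scaman} K.~Scaman, F.~Bach, S.~Bubeck, Y.T.~Lee, L.~Massouli\'e.
Optimal algorithms for smooth and strongly convex distributed optimization in
networks. ICML, 2017.
\bibitem{yarmoshik} D.~Yarmoshik, M.~Klimenko. A communication complexity lower
bound for nonuniformly convex consensus optimization. arXiv:2606.12675.
\bibitem{yue} P.~Yue, C.~Fang, Z.~Lin. On the lower bound of minimizing
Polyak--{\L}ojasiewicz functions. arXiv:2212.13551.
\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:h}}\label{app:h}

A point $x=(t,z_1,\dots,z_K,u)$ consists of a parameter $t\in\R^D$, blocks $z_k$
that record this parameter at finer and finer scales, and a scalar clock $u$. As
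$u$ decreases, the blocks are switched on in turn. If they describe a mixture of
well-separated parameters, the clock is pushed back. Otherwise the function can
be decreased by moving towards a single parameter. This excludes spurious
critical points.

The absolute constants $\rho,\beta,\eta,\alpha,c_0$ below are chosen in this
order, and $c_1,C_1$ are chosen last.

\paragraph{Step 1. Features.}
Put $K=J+m$, $r_0=1/2$, and $r_k=2^{\min\{k,J\}}$ for $1\le k\le K$. Let
$\xi_0\in\Z^D$ have independent entries equal to $0,1,-1$ with probabilities
$\frac12,\frac14,\frac14$. For $k\ge1$, let $\xi_k$ be a sum of $r_k$ independent
uniform elements of $\Xi$. Define
$$
\varphi_k(s)=\Big(\sqrt{\mathbb P(\xi_k=\xi)}\,e^{\mathrm i\langle\xi,s\rangle}\Big)_\xi ,
$$
regarded as a unit vector of a finite-dimensional real space. These maps are
$2\pi\Z^D$-periodic, and we write $|s|=\dist(s,2\pi\Z^D)$. We have
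$\varphi_k(s+s')=O_k(s)\varphi_k(s')$, where $O_k(s)$ is the orthogonal map that
multiplies coordinate $\xi$ by $e^{\mathrm i\langle\xi,s\rangle}$. For $k\ge1$ and
$\ell\in\Lambda$, the map $O_k(\ell)$ is the identity.

By \eqref{moments}, and directly for $k=0$, we have
$\mathbb E\langle\xi_k,e\rangle^2=r_k$ and
$\mathbb E\langle\xi_k,e\rangle^4\le3r_k^2$ for unit vectors $e$. Thus
$\|\varphi_k'(s)e\|=\sqrt{r_k}$ and $\|\varphi_k''\|\le\sqrt3\,r_k$. By Taylor's
formula, $\sqrt{r_k}\,\|s-s'\|\le1/5$ implies
\begin{equation}\label{linear}
\|\varphi_k(s)-\varphi_k(s')-\varphi_k'(s')(s-s')\|
\le\tfrac14\|\varphi_k(s)-\varphi_k(s')\|.
\end{equation}

Write $\langle\varphi_k(s),\varphi_k(s')\rangle=\mathcal K_k(s-s')$. Then
$\mathcal K_0(s)=\prod_w\cos^2(s_w/2)$, and
$\mathcal K_k(s)=(\mathbb E\cos\langle\xi,s\rangle)^{r_k}$ for $k\ge1$. All these
kernels take values in $[0,1]$. For $\|s\|\le1$, \eqref{moments} gives
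$\frac12\le\mathbb E\cos\langle\xi,s\rangle\le1-\frac38\|s\|^2$. Therefore
\begin{equation}\label{decay}
\mathcal K_0(s)\le e^{-|s|^2/4}\ \text{ for all }s,\qquad
\mathcal K_k(s)\le e^{-r_k|s|^2/4}\ \text{ for }|s|\le1 .
\end{equation}
We also have
\begin{equation}\label{double}
1-\mathcal K_k\le C(1-\mathcal K_{k-1}).
\end{equation}
For $k=1$ this follows from $1-\mathcal K_1(s)\le\min\{1,|s|^2\}$ and
\eqref{decay}. For $k\ge2$ it holds because $\mathcal K_k$ equals
$\mathcal K_{k-1}^2$ or $\mathcal K_{k-1}$.

\paragraph{Step 2. Weights.}
Put $u_k=\sqrt m\,(1-1/m)^k$, so that $u_J^2/m=\omega$. For $1\le k\le K$, let
$\psi_k$ be the piecewise linear hat function with support $[u_{k+1},u_{k-1}]$
and $\psi_k(u_k)=1$. Let $\psi_0$ be the trapezoid with support $[u_{K+1},2u_0]$
that equals $1$ on $[u_K,u_0]$. At every point at most three of these functions
are nonzero, and their sum is at most $2$. Define
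$$
b_k(u)=\frac1m\int_u^\infty u''\psi_k(u'')\,du'',\qquad\omega_k=b_k(0).
$$
Then $|b_k''|\le2$ almost everywhere. Since $b_k\ge0$, this gives
$(b_k')^2\le4b_k$. Direct integration shows that
\begin{equation}\label{weights}
\begin{gathered}
\tfrac23\le b_0(u)\le\omega_0\le\tfrac76\ \ (u\le u_0),\qquad
cu_k^2/m^2\le\omega_k\le Cu_k^2/m^2\ \ (k\ge1),\\
\sum_{k\ge1}\omega_k\le\tfrac12,\qquad
\sum_{k=J}^{K-1}\omega_k\ge\frac{u_J^2-u_{K-1}^2}{2m}\ge\tfrac38\omega .
\end{gathered}
\end{equation}
Put $\gamma_k=\sqrt{\omega_k}\,\varphi_k$ and
$$
\gamma(s)=(\gamma_0(s),\dots,\gamma_K(s)),\qquad
\Gamma(s)=(s,\gamma_1(s),\dots,\gamma_K(s),0).
$$
The points $\Gamma(s)$ will be the minimizers of $h$. We have
$\|\gamma\|\le C$, $\|\gamma'\|\le C2^{J/2}$, $\|\gamma''\|\le C2^J$ and
$\|\Gamma'(0)e\|^2\ge c\,\omega2^J\|e\|^2$. By \eqref{decay} and \eqref{weights},
\begin{equation}\label{separation}
\begin{aligned}
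\|\gamma(s)-\gamma(s')\|^2&\ge c\,\omega\min\{1,2^J|s-s'|^2\},\\
\|\Gamma(s)-\Gamma(s')\|^2&\ge c\,\omega\min\{1,2^J\|s-s'\|^2\}.
\end{aligned}
\end{equation}
Here one uses the blocks $k\ge J$ at distances up to $1$, and the first block at
larger distances.

\paragraph{Step 3. A smooth energy.}
Let $\mathcal Q$ be the convex hull of the points
$\varphi(s)=(\varphi_k(s))_{k=0}^K$. It is compact, and each $q\in\mathcal Q$
equals $\int\varphi\,dp$ for a probability measure $p$ on $\R^D/2\pi\Z^D$. Let
$\mathcal Y$ be the set of $y=(\sqrt{\omega_k}\,\zeta_k)_{k=0}^K$ with all
$\|\zeta_k\|\le2$. Define
$$
V_k=1-\|q_k\|^2=\iint(1-\mathcal K_k(s-s'))\,dp\,dp,\qquad
P_k=2\|\zeta_k-q_k\|^2+V_k\le19,
$$
and $\Phi(y,u,q)=\sum_kb_k(u)P_k$.

Along any segment in $\mathcal Y\times\R\times\mathcal Q$, with dots denoting
derivatives,
$$
|\dot P_k|\le14(\|\dot\zeta_k\|+\|\dot q_k\|),\qquad
\ddot P_k=4\|\dot\zeta_k-\dot q_k\|^2-2\|\dot q_k\|^2
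\ge\|\dot q_k\|^2-12\|\dot\zeta_k\|^2 .
$$
From $(b_k')^2\le4b_k$ we get
$2|b_k'\dot u\dot P_k|\le b_k(\|\dot\zeta_k\|^2+\|\dot q_k\|^2)+C\dot u^2$. Only
three indices contribute terms with $b_k'$ or $b_k''$, and $b_k\le\omega_k$. So
$\ddot\Phi\ge-13\|\dot y\|^2-C\dot u^2$ almost everywhere. Fix $\rho\ge2$ such
that $\Phi+\frac\rho2(\|y\|^2+u^2)$ is jointly convex, and put
\begin{equation}\label{envelope}
G(Z,u)=\min_{y\in\mathcal Y,\ u'\in\R,\ q\in\mathcal Q}
\big\{\Phi(y,u',q)+\rho\|Z-y\|^2+\rho(u-u')^2\big\}.
\end{equation}
This is a Moreau envelope of a closed $\rho$-weakly convex function. Such an
envelope is differentiable, with $\nabla G=2\rho(Z-y,u-u')$ at any minimizer
(see e.g.\ \cite{dd}). By strong convexity, $(y,u')$ is a $2$-Lipschitz function
of $(Z,u)$, so $G$ is $C$-smooth.

For $x=(t,z,u)$ with $z=(z_1,\dots,z_K)$, put
$$
Z=(\gamma_0(t),z),\qquad E(x)=G(Z,u)\ge0 .
$$
The function $E$ is $C$-smooth, because $\gamma_0'$, $\gamma_0''$ and
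$\nabla_{Z_0}G=2\rho(\gamma_0(t)-y_0)$ are bounded. It is invariant under the
isometries
$$
U_s(t,z,u)=\big(t+s,(O_k(s)z_k)_{k\ge1},u\big),
$$
since $\mathcal Y$ and $\mathcal Q$ are invariant under $(O_k(s))_{k\ge0}$. For
$\ell\in\Lambda$, $U_\ell$ is the translation by $\ell$. Optimality in $u'$ gives
\begin{equation}\label{clock}
\partial_uE=2\rho(u-u')=-\frac{u'}m\sum_k\psi_k(u')P_k\le0,
\qquad 0\le u'-u\le C\sqrt\Phi ,
\end{equation}
where the last bound uses $(b_k')^2\le4b_k$ again.

Finally, write $\dist(Z,\gamma)=\min_s\|Z-\gamma(s)\|$. Then
\begin{equation}\label{growth}
E\le\rho\dist(Z,\gamma)^2,\qquad\dist(Z,\gamma)^2\le C(E+u^2/m).
\end{equation}
For the first bound take $(y,u',q)=(\gamma(s),u,\varphi(s))$ in
\eqref{envelope}. For the second, at the minimizer we have
$\int\|y-\gamma(s)\|^2dp\le\sum_k\omega_kP_k\le\Phi+19u'^2/m$.

\paragraph{Step 4. Three alternatives.}
We claim that at each point with $u>0$ at least one of the following holds:
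$$
\text{(i) }\|\nabla_{t,z}E\|\sqrt{E+u^2/m^2}\ge cE,\qquad
\text{(ii) }-\partial_uE\ge cu/m,\qquad
\text{(iii) }E\ge cu^2/m .
$$
Let $(y,u',q)$ be a minimizer in \eqref{envelope}.

If $u'\ge u_0$, then $b_k(u')=0$ for $k\ge1$. Comparison with $y_0=Z_0$,
$q=\varphi(t)$ shows that $\Phi=0$ and $y_0=Z_0$. By \eqref{clock}, $u'=u$. So
$E=\rho\|Z-y\|^2=\|\nabla_zE\|^2/(4\rho)$, and (i) holds.

Now let $u'<u_0$, and let $j\ge1$ be the largest index with $b_j(u')>0$. Suppose
first that $P_0+V_j\ge\beta$. If $u'\ge u_K$, then $\psi_0(u')=1$ and
$\psi_{j-1}(u')+\psi_j(u')\ge1$, while $V_j\le CV_{j-1}$ by \eqref{double}. So
\eqref{clock} gives (ii). If $u'<u_K$, then $j=K$ and $V_J=\dots=V_K$. Also
$b_k(u')=\omega_k$ for $1\le k<K$. So \eqref{weights} gives
$E\ge\frac38\beta\omega\ge\frac38\beta u^2/m$, which is (iii).

It remains to consider the case $P_0+V_j<\beta$. We first show that $p$ is
concentrated. By optimality in $y_0$, the point $\zeta_0$ lies on the segment
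from $q_0$ to $\varphi_0(t)$, and
$\|\varphi_0(t)-\zeta_0\|\le\|\zeta_0-q_0\|$ because $\rho\omega_0\ge2b_0$. Hence
\begin{equation}\label{near}
\int(1-\mathcal K_0(t-s))\,dp(s)
=\tfrac12\big(\|\varphi_0(t)-q_0\|^2+V_0\big)\le P_0 .
\end{equation}
Averaging over $s^\circ\sim p$, we find a point $s^\circ$ with
$$
1-\mathcal K_0(t-s^\circ)+\int(1-\mathcal K_j(s-s^\circ))\,dp(s)\le\beta .
$$
By \eqref{decay}, we can choose its representative so that
$\|t-s^\circ\|\le C\sqrt\beta\le1/4$. Let $B$ be the ball of radius
$1/(10\sqrt{r_j})$ around $s^\circ$. By \eqref{decay} and \eqref{near}, the points
with $|s-t|>1/4$ have mass at most $C\beta$. The other points outside $B$ have
$|s-s^\circ|\le1$, and so $1-\mathcal K_j(s-s^\circ)\ge c$. Therefore
$p(B^c)\le C\beta\le1/16$ for small $\beta$.

Let $s^*$ be the mean of $p$ conditioned on $B$. By Jensen's inequality and
\eqref{near}, $\|t-s^*\|^2\le CP_0$. For $k\le j$ put
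$$
W_k=\int\|\varphi_k(s)-\varphi_k(s^*)\|^2dp=V_k+\|q_k-\varphi_k(s^*)\|^2 .
$$
Split the integral $q_k-\varphi_k(s^*)=\int(\varphi_k(s)-\varphi_k(s^*))\,dp$ into
two parts. On $B$ the linear term integrates to zero, so \eqref{linear} bounds
this part by $\frac14\sqrt{W_k}$. On $B^c$ the Cauchy--Schwarz inequality gives
the same bound. Thus $\|q_k-\varphi_k(s^*)\|^2\le W_k/4$, that is,
\begin{equation}\label{mean}
\|q_k-\varphi_k(s^*)\|^2\le V_k/3\qquad(k\le j).
\end{equation}

We now construct a descent direction. Keep $u$ and $u'$ fixed, and move the other
variables linearly in unit time:
\begin{itemize}
\item $q$ moves to $\varphi(s^*)$;
\item for $k\le j$, both $Z_k$ and $y_k$ move to $\gamma_k(s^*)$;
\item for $k>j$, $Z_k$ moves to $y_k$, which stays fixed.
\end{itemize}
At the start, $\dot V_k=\|q_k-\varphi_k(s^*)\|^2-V_k\le-\frac23V_k$ for $k\le j$.
The squares $\|\zeta_k-q_k\|^2$ ($k\le j$) and $\|Z-y\|^2$ decrease at twice their
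value. Put $E_0=\Phi+\rho\|Z-y\|^2$, so that $E_0\le E\le CE_0$ by \eqref{clock}.
The moving point is feasible in \eqref{envelope}, so
$\langle\nabla_ZG,\dot Z\rangle\le-\frac23E_0$.

The block $Z_0$ can only be moved through $t$. Taking $\dot t=s^*-t$ changes
$\dot Z_0$ by at most $C\|t-s^*\|^2\le CP_0$. Since
$\|\nabla_{Z_0}G\|\le C\sqrt{P_0}$ and $P_0\le\frac32E_0$, the derivative changes
by at most $C\sqrt\beta\,E_0$. For small $\beta$, the derivative of $E$ along
$(\dot t,\dot z)$ is therefore at most $-\frac13E_0$.

It remains to bound the length of this direction. By \eqref{mean},
$\|\zeta_k-\varphi_k(s^*)\|^2\le P_k$ for $k\le j$. Among the indices
$1\le k\le j$, at most two have $b_k(u')\ne\omega_k$, and these have
$\omega_k\le Cu'^2/m^2$. Hence
$$
\|(\dot t,\dot z)\|^2\le CP_0+2\|Z-y\|^2+2\sum_{k=1}^j\omega_kP_k
\le C(E+u^2/m^2),
$$
and (i) follows.

\paragraph{Step 5. The function $h$.}
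For small $\eta\le1/3$ and $\alpha\le1$, put
$$
\nu=\sqrt{\alpha/m},\qquad v=\nu u,\qquad H=E+v^2,\qquad h=H-\eta v\sqrt H .
$$
Then $H/2\le h\le2H$. We have $|v|\le\sqrt H$ and $\|\nabla H\|\le C\sqrt H$. So
the gradient $\sqrt H\,\nabla v+v\nabla H/(2\sqrt H)$ of $v\sqrt H$ is locally
$C$-Lipschitz on $\{H>0\}$ and is $O(\sqrt H)$. Hence $v\sqrt H$ and $h$ are
$C$-smooth. By \eqref{growth}, $h(\Gamma(s))=0$ and $h(t,0,0)\le\rho$. This
proves (a).

Next we show that
\begin{equation}\label{plh}
\|\nabla h\|^2\ge ch/m .
\end{equation}
For $H>0$ put $\chi=1-\eta v/(2\sqrt H)\in[\frac34,\frac54]$. Then
$$
\nabla_{t,z}h=\chi\nabla_{t,z}E,\qquad
\partial_uh=\chi(\partial_uE+2\nu v)-\eta\nu\sqrt H .
$$
Recall that $\partial_uE\le0$. For small $\alpha$ we have the following cases.
\begin{itemize}
\item If $u\le0$ or (ii) holds, then $\partial_uE+2\nu v\le0$, and so
$\partial_uh\le-\eta\nu\sqrt H$.
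\item If (iii) holds, then $v^2\le C\alpha H$, and so
$\partial_uh\le-\frac12\eta\nu\sqrt H$.
\item If $u>0$, $|\partial_uE|\le\nu v$ and $E\le v^2$, then
$\partial_uh\ge(\frac34-\sqrt2\,\eta)\nu v\ge c\nu\sqrt H$.
\item Otherwise (i) holds, and $E\ge c\nu^2v^2=c\alpha^2u^2/m^2$ because
$|\partial_uE|^2\le CE$. With $\alpha$ fixed, (i) gives
$\|\nabla_{t,z}E\|^2\ge cE\ge c\nu^2H$.
\end{itemize}
This proves \eqref{plh}.

Put $\|x\|_*^2=\|t\|^2+\|z\|^2+v^2$, so that $\nu\|x\|\le\|x\|_*\le\|x\|$. By
\eqref{growth} and the bound on $\mathcal K_0$ in \eqref{decay},
\begin{equation}\label{qg}
\min_{s\in\R^D}\|x-\Gamma(s)\|_*^2\le Ch(x)\qquad\text{whenever }h(x)\le c .
\end{equation}
For any $x$, let $\loc(x)$ be the lexicographically smallest minimizer of
$s\mapsto\|x-\Gamma(s)\|_*$. Invariance under $U_\ell$ gives (b). Under the
hypotheses of (d), \eqref{qg} gives
$\|\Gamma(\loc x)-\Gamma(\loc x')\|^2\le Cc_1\omega$. For small $c_1$, (d) follows
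from \eqref{separation}.

\paragraph{Step 6. Strong convexity across the set of minimizers.}
Let $\mathcal B$ be the $\|\cdot\|_*$-ball of radius $a=c_0\omega^2/m$ around
$\Gamma(0)$, and let $\mathcal N$ be the orthogonal complement of the range of
$\Gamma'(0)$. We claim that $h$ is $\frac14$-strongly convex with respect to
$\|\cdot\|_*$ on every segment in $\mathcal B$ parallel to $\mathcal N$.

First we show that on $\mathcal B$
\begin{equation}\label{exact}
E=c_*\dist(Z,\gamma)^2,\qquad c_*=\frac{2\rho}{2+\rho}\in[1,2).
\end{equation}
Let $\gamma(s)$ be nearest to $Z$, and put $e=Z-\gamma(s)$. Then $\|e\|\le a$, and
$e$ is orthogonal to the range of $\gamma'(s)$. By Taylor's formula and
\eqref{separation}, for small $c_0$ and all $s'$,
\begin{equation}\label{reach}
\langle e,\gamma(s')-\gamma(s)\rangle\le Ca\min\{1,2^J|s-s'|^2\}
\le\tfrac14\|\gamma(s')-\gamma(s)\|^2 .
\end{equation}
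By \eqref{growth}, the minimizer in \eqref{envelope} has
$u'\le a/\nu+a\le u_{K+1}$. So $b_k(u')=b_k(u)=\omega_k$ for all $k$. Put
$\bar e=\int(\gamma-\gamma(s))\,dp$ and $W=\int\|\gamma-\gamma(s)\|^2dp$.
Minimizing over unconstrained $y$ and integrating \eqref{reach}, we get
$$
E\ge c_*\|e-\bar e\|^2+W-\|\bar e\|^2
\ge c_*\|e\|^2-2c_*\langle e,\bar e\rangle+W\ge c_*\|e\|^2 .
$$
The value $c_*\|e\|^2$ is attained with $u'=u$, $q=\varphi(s)$ and a point $y$
between $Z$ and $\gamma(s)$. This point lies in $\mathcal Y$, because
$\omega_k\ge c\omega/m\ge a^2$. This proves \eqref{exact}.

By \eqref{separation}, the nearest parameter can be taken in the ball
$B_0=\{s:2^{J/2}\|s\|\le Ca/\sqrt\omega\}$. Consider
$\Psi(x,s)=\|Z-\gamma(s)\|^2$ on $\mathcal B\times B_0$, along a direction
$(\dot x,\dot s)$ with $\dot x\in\mathcal N$. Put
$A^2=\|(\dot t,\dot z)\|^2+\|\Gamma'(0)\dot s\|^2$, so that
$2^J\|\dot s\|^2\le CA^2/\omega$. The residual $Z-\gamma(s)$ has these properties:
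\begin{itemize}
\item its norm is at most $Ca/\sqrt\omega$;
\item at $t=s=0$, its first derivative has squared norm at least $A^2/3$, because
$\dot x\in\mathcal N$ and $\omega_0r_0\ge1/3$;
\item at other points, this derivative differs by at most $CaA/\omega$;
\item its second derivative has norm at most $CA^2/\omega$.
\end{itemize}
For small $c_0$ we obtain
$$
\ddot\Psi\ge2\big(3^{-1/2}-Ca/\omega\big)^2A^2-Ca\,\omega^{-3/2}A^2\ge A^2/2 .
$$
Thus $\Psi-\frac14\|(t,z)\|^2$ is jointly convex on the product of our segment
and $B_0$. Minimization over $s$ preserves convexity. By \eqref{exact}, $H$ is
therefore $\frac12$-strongly convex on the segment with respect to
$\|\cdot\|_*$.

On $\mathcal B$ the function $E$ does not depend on $u$. The argument of Step~5
then shows that $v\sqrt H$ is $C$-smooth there in the coordinates $(t,z,v)$, with
$C$ independent of $\eta$ and $\alpha$. The claim follows for small $\eta$.

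\paragraph{Step 7. Averages of translates.}
To prove (c), we may assume that $\|\theta_i\|\le\sigma$. Let
$f=\frac1n\sum_ih(\cdot-\theta_i)\ge0$. Since $\sqrt h$ and $\nabla h$ are
$C$-Lipschitz,
$$
|\sqrt f-\sqrt h|\le C\sigma,\qquad\|\nabla f-\nabla h\|\le C\sigma .
$$
If $h(x)\ge C'm\sigma^2$ for a large absolute constant $C'$, then \eqref{plh}
gives $\|\nabla f(x)\|^2\ge cf(x)/m$, as required.

Otherwise, take any $x'$ with $f(x')\le f(x)$. By \eqref{qg}, both $x$ and $x'$
are within $\|\cdot\|_*$-distance $C\sqrt m\,\sigma\le a/2$ of $\Gamma(\R^D)$, if
$c_1$ is small. The isometries $U_s$ commute with translations in $t$, so they
preserve $f$ and $\|\nabla f\|$. They also act transitively on $\Gamma(\R^D)$.
Applying one of them to $x$ and another to $x'$, we may assume that $\Gamma(0)$
is a nearest point to both. Then $x,x'\in\Gamma(0)+\mathcal N$.

Each segment $[x-\theta_i,x'-\theta_i]$ now lies in $\mathcal B$ and is parallel
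to $\mathcal N$. By Step~6,
$$
f(x')\ge f(x)+\langle\nabla f(x),x'-x\rangle+\frac{\nu^2}8\|x'-x\|^2
\ge f(x)-\frac{2m}{\alpha}\|\nabla f(x)\|^2 .
$$
Taking the infimum over $x'$ proves (c). \qed

\section{Proof of Lemma \ref{lem:round}}\label{app:round}

Add the same uniformly random vector from $[0,2\pi/D)^D$ to $s$ and $s'$, and
round each coordinate down to the grid $\frac{2\pi}D\Z^D$. Two points at distance
at most $D^{-2}$ are rounded differently with probability at most
$\sqrt D\cdot D^{-2}\cdot D/(2\pi)\le1/25$. By \eqref{lattice}, the rounded maps
still commute with translations by $\Lambda$. Since $1/10+1/25<1/7$, it suffices
to show that $\mathbb P(s(Y)=s'(Y'))\le1/10$ for maps with values in the grid.

Let $k$ range over representatives of the grid modulo $\Lambda$. Put
$A_k=\{s=k\}$ and $B_k=\{s'=k\}$. The union of the $A_k$ is a fundamental domain
of $\Lambda$, and so is the union of the $B_k$. Their volumes therefore satisfy
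$\sum_k|A_k|=\sum_k|B_k|=\det\Lambda$. If $\phi$ is the density of $\delta_0g$,
then
$$
\mathbb P(s(Y)=s'(Y'))
=\frac1{\det\Lambda}\sum_k\int_{\R^D}\mathbf 1_{A_k}\,(\phi*\mathbf 1_{B_k}).
$$
For a set $B$ with $|B|\le\det\Lambda$, Plancherel's identity gives
$$
\|\phi*\mathbf 1_B\|_{L^2}^2
=(2\pi)^{-D}\int|\widehat{\mathbf 1}_B(\xi)|^2e^{-\delta_0^2\|\xi\|^2/D}\,d\xi .
$$
The ball $\|\xi\|^2\le5D/\delta_0^2$ has volume at most
$(10\pi e/\delta_0^2)^{D/2}\le(10/\delta_0)^D$. On this ball we use
$|\widehat{\mathbf 1}_B|\le|B|$. Outside it the exponential is at most $e^{-5}$.
By \eqref{lattice},
$$
\|\phi*\mathbf 1_B\|_{L^2}^2
\le|B|\Big(\frac{10D^{-1/4}}{\delta_0}\Big)^D+e^{-5}|B|
\le(2^{-16}+e^{-5})|B|\le\frac{|B|}{100}.
$$
By the Cauchy--Schwarz inequality, the probability is at most
$\frac1{10\det\Lambda}\sum_k\sqrt{|A_k||B_k|}\le\frac1{10}$. \qed

\section{Proof of Lemma \ref{lem:net}}\label{app:net}

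Put $p=\lfloor1/(200\lambda)\rfloor\ge1/(400\lambda)$ and
$k=\lfloor\sqrt{n/(8p)}\rfloor\ge3$. Then $8pk^2\le n\le16pk^2$. The Margulis
multigraph on $k^2$ vertices is $8$-regular, and its nontrivial eigenvalues are
at most $5\sqrt2$ in absolute value \cite[Theorem 8.2]{hlw}. Its bipartite double
cover $\mathcal H$ has $8k^2$ edges, and its Laplacian has spectral gap at least
$8-5\sqrt2>0.9$.

Assign a cluster to each edge of $\mathcal H$. A cluster has $p$ numbered slots,
each containing one or two agents. Only every $\tau$-th round is active. In the
other rounds the graph is empty and $\mathbf W=I$. The active rounds are divided
into epochs of $p$ rounds.

In the $j$-th active round of an epoch, each vertex of $\mathcal H$ forms a group
of agents. The group of a left vertex consists of the slots $\ge j$ of its eight
clusters. The group of a right vertex consists of the slots $\le j$ of its eight
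clusters. The communication graph is the union of the cliques on these groups.
For a group $A$, let $\Pi_A$ be the orthogonal projection onto the vectors that
are supported on $A$ and have zero sum. Put
$$
\mathbf W=I-\frac12\sum_A\Pi_A .
$$
Each agent belongs to one or two groups. So $\mathbf W$ is nonnegative, doubly
stochastic and positive semidefinite.

\emph{Contraction.} For $x\in\R^n$, let $x_A$ be its average over $A$, and put
$\mathcal E=\sum_A\sum_{i\in A}(x_i-x_A)^2=2x^\top(I-\mathbf W)x$. Slot $j$ of an
edge belongs to the groups $A,B$ of both its ends. Hence the sum of
$(x_A-x_B)^2$ over the edges is at most $2\mathcal E$. By the spectral gap,
$\sum_A(x_A-a)^2\le3\mathcal E$ for some $a\in\R$. Since $|A|\le16p$,
$$
\sum_i(x_i-a)^2\le2\mathcal E+96p\,\mathcal E\le98p\,\mathcal E .
$$
The eigenvalues of $\mathbf W$ on $\mathbf 1^\perp$ therefore lie in
$[0,1-\frac1{196p}]\subset[0,1-\lambda]$. Any $\tau$ consecutive rounds contain an
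active one, so Assumption~\ref{as:w} holds.

\emph{Views.} Consider the information held by the clusters at the start of an
epoch. By induction on $j$, two statements hold before the $j$-th active round
(and at the end of the epoch, for $j=p+1$):
\begin{itemize}
\item an agent in a slot $\ge j$ has heard only from clusters that share its left
vertex;
\item an agent in a slot $<j$ has heard only from clusters whose left vertex is
adjacent to its right vertex.
\end{itemize}
So in one epoch information travels a distance of at most $2$ in the line graph
of $\mathcal H$. A ball of radius $r$ in this graph contains at most $15^r$
clusters.

The first $R$ rounds meet at most $1+400\lambda R/\tau$ epochs, so each view
meets at most $M$ clusters. The agents whose views meet a common cluster with a
given view lie in at most $M^2$ clusters. Each of these clusters has at most
$2p\le1/(100\lambda)$ agents. \qed

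\end{document}
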